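\documentclass[10pt,oneside,a4paper,reqno]{amsart}
\usepackage{amssymb}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true]{hyperref}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ka}{\kappa}
\newcommand{\la}{\lambda}
\newcommand{\s}{\sigma}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}

\theoremstyle{plain}
\newtheorem*{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\title[A threshold for overlap synchronisation]{A threshold at $N^{1/3}$ species for overlap synchronisation in mean-field coupled random energy models}
\author{Claude}
\date{Autonomous unpublished manuscript}

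\begin{document}

\begin{abstract}
We split $N$ spins into $M$ random energy models of equal size and couple all pairs with comparable mean-field strengths. For fixed $M$ the overlaps of the species are known to synchronise. We show that at every fixed temperature they all synchronise simultaneously as long as $M=o(N^{1/3})$, and that this range is optimal. Suppose that the species have non-degenerate internal energies, freeze at temperatures spaced by at least a constant times $1/M$, and are all frozen. Then for $M\geq N^{1/3}$ the law of the overlaps stays bounded away in total variation from every synchronised law, and the mean number of species out of synchrony is of exact order $\sqrt{M^3/N}$.

\vspace{0.3cm}
\noindent{\bf MSC:} 82B44, 60G15, 60K35.
\end{abstract}

\pagestyle{plain}
\maketitle

\section{Introduction}

In a multipartite spin glass each species has its own overlap. Panchenko \cite{pan} proved that after a small perturbation of the Hamiltonian these overlaps {\em synchronise}: in the limit they are non-decreasing functions of a single random variable. Genovese and Tantari \cite{GT} found the same behaviour, with no perturbation, in a system of coupled generalised random energy models (GREMs), whose bipartite version goes back to \cite{FPV}.

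In these works the number $M$ of species is fixed. Passing from two species to $M$ costs nothing in \cite{GT}, because synchronisation of all pairs implies synchronisation of the whole vector. At finite size $N$, however, each pair is only approximately synchronised and the errors add up. Our aim is to determine how large $M$ can be.

We take each species to be a random energy model (REM). Let $M\geq2$ divide $N$ and write $\s=(\s_1,\dots,\s_M)$ with $\s_\ka\in\{1,\dots,2^{N/M}\}$. The Hamiltonian is
\be\label{eq:H}
H_N(\s):=-\sqrt{\frac NM}\sum_{\ka=1}^M a_\ka J^{\ka}_{\s_\ka}-\frac{\sqrt N}{M}\sum_{\ka<\la}c_{\ka\la}J^{\ka\la}_{\s_\ka\s_\la}\,,
\ee
where the $J$'s are independent standard Gaussians. For fixed $M$ this is, after rescaling the coefficients, the model of \cite{GT} with one level per species. The dependence on $M$ is the mean-field one, which keeps both sums extensive. For $M=N$ one obtains a Sherrington--Kirkpatrick model in a Gaussian external field. The coefficients may depend on $N$ and $M$, subject to
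\be\label{eq:hyp}
0\leq a_\ka\leq K\,,\qquad K^{-1}\leq c_{\ka\la}\leq K
\ee
for some constant $K$. We call the model {\em graded} at inverse temperature $\beta$ if moreover
\be\label{eq:graded}
a_\ka\geq \frac1K\,,\quad \beta_{\ka+1}-\beta_\ka\geq\frac1{KM}\,,\quad\beta\geq\beta_M\,,\qquad\mbox{where}\quad
\beta_\ka:=\sqrt{\frac{2\log2}{a_\ka^2+\frac1M\sum_{\la<\ka}c^2_{\la\ka}}}\,.
\ee
In words, the species freeze one after the other, at $\beta_1<\dots<\beta_M$, and all of them are frozen. An example, with $K=7$, is
$$
c_{\ka\la}=1\,,\qquad a_\ka^2=4-3(\ka-1)/M\,,\qquad\beta\geq1\,.
$$

Let $P$ be the law of two independent Gibbs samples $\s,\s'$, averaged over the disorder, and let $E$ be the corresponding expectation. The overlaps are $q_\ka:=1_{\{\s_\ka=\s'_\ka\}}$, and we set $x_\ka:=P(q_\ka=0)$. A random vector in $\{0,1\}^M$ is {\em synchronised} if its coordinates are non-decreasing functions of one random variable. The only synchronised law with the same marginals as $q=(q_1,\dots,q_M)$ is that of
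$$
q^*:=\left(1_{\{\upsilon>x_1\}},\dots,1_{\{\upsilon>x_M\}}\right)\,,\qquad\upsilon\mbox{ uniform in }[0,1]\,.
$$
We measure the failure of synchronisation by
$$
\delta_N:=\min P(q\neq q^*)\,,\qquad \Delta_N:=\min E\,\#\{\ka\,:\,q_\ka\neq q^*_\ka\}\,,
$$
both minima being over the couplings of $q$ and $q^*$. Thus $\delta_N$ is the total variation distance and $\Delta_N$ is the mean number of species out of synchrony. In this setting the theorem of \cite{GT} says that $\delta_N\to0$ for fixed $M$. We prove the following.

\begin{theorem}
Let $\rho:=M^3/N$. For all $K$ and $\beta>0$ there is $C=C(K,\beta)$ such that, for every $N$ and every divisor $M\geq2$ of $N$:
\begin{enumerate}
\item[i)] if \eqref{eq:hyp} holds, then
$$
\delta_N\leq\Delta_N\leq C\min\left\{\rho\log(e+1/\rho)\,,\,\sqrt\rho\right\}\,;
$$
\item[ii)] if \eqref{eq:hyp} and \eqref{eq:graded} hold, then
$$
\delta_N\geq C^{-1}e^{-C/\rho}\,,\qquad \Delta_N\geq C^{-1}\sqrt\rho\,e^{-C/\rho}\,.
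$$
These lower bounds remain true if $q^*$ is replaced by any synchronised vector.
\end{enumerate}
\end{theorem}

For graded models, with $K$ and $\beta$ fixed, we therefore have
$$
\delta_N\to0\iff M=o(N^{1/3})\,,\qquad\qquad \Delta_N\asymp\sqrt{M^3/N}\quad\mbox{for }N^{1/3}\leq M\leq N\,.
$$
The fraction $\Delta_N/M$ of unsynchronised species vanishes if and only if $M=o(N)$. Neither threshold lies at $M\asymp N^{1/2}$, where the variance $N/M^2$ of a single coupling is of order one. For $N^{1/3}\leq M\ll N^{1/2}$ simultaneous synchronisation fails although every coupling diverges. For $N^{1/2}\ll M\ll N$ almost all species are synchronised although every coupling vanishes. We do not determine the rate at which $\delta_N$ tends to zero below the threshold, where the two bounds differ, and we do not treat species with several levels.

We know of no earlier result on synchronisation with a growing number of species. Mourrat \cite{mou} gave a finitary form of Panchenko's theorem, by a compactness argument. Engler and Ko \cite{EK}, building on an estimate of Boursier and Mourrat \cite{BM}, proved synchronisation for a fixed set of species in an external field indexed by a Ruelle cascade, with a bound $O(N^{-1/3})$ on the conditional variance of the overlaps. Franz, Parisi and Ricci-Tersenghi \cite{FPR} studied two spin glasses with a sub-extensive coupling, by replica and numerical methods. They find a crossover when the coupling variance is the square root of the size of the systems. Our threshold occurs at the same scale, $N/M^2\asymp\sqrt{N/M}$.

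We borrow three ideas. As in \cite{GT}, overlap probabilities are read from derivatives of the free energy. The free energy is computed by the truncated second moment method of Bolthausen and Kistler \cite{BK1}, which we make uniform in $M$. Finally, the disorder has a log-concave law given the sampled configurations, and symmetry removes the conditioning. This observation is used in \cite{BM,BCHIM}, following Aronow and Lopatto \cite{AL}. The main new argument is the local lower bound of Lemmas \ref{le:depth}--\ref{le:shift}.

\section{More on the Model}

Put $Q:=2^{N/M}$, $n:=\log Q$ and $[k]:=\{1,\dots,k\}$, so that $M^2/n=\rho/\log2$. We also set $\Lambda:=\log(e+1/\rho)$.

The exponent $1/3$ has a simple heuristic explanation, which the proofs do not use. The energy carried by one species fluctuates on the scale $\sqrt n$. Moving a species by $j$ places in the order of freezing involves $j$ couplings and costs an energy of order $jn/M$. So the system can resolve the order of freezing only over distances $j\gg M/\sqrt n\asymp\sqrt\rho$.

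From now on $B$ runs over the subsets of $[M]$ with one or two elements. Let
$$
v_\ka:=\beta^2a_\ka^2N/M\,,\qquad v_{\ka\la}=v_{\la\ka}:=\beta^2c_{\ka\la}^2N/M^2\,,\qquad h_B(\s):=\sqrt{v_B}\,J^B_{\s_B}\,,
$$
and $h:=\sum_Bh_B=-\beta H_N$, $Z:=\sum_\s e^{h(\s)}$, $F:=\E\log Z$. Here $\E$ and $\Prob$ refer to the Gaussian variables, and $\langle\cdot\rangle$ will be the Gibbs average. By \eqref{eq:hyp} there is $L=L(K,\beta)\geq1$ with
\be\label{eq:L}
v_\ka\leq Ln\,,\qquad \frac n{LM}\leq v_{\ka\la}\leq\frac{Ln}M\,,\qquad\mbox{hence}\quad\sum_{B\ni\ka}v_B\leq2Ln\,.
\ee
Constants $C$ depend only on $L$ and may change from line to line. Let $\cS:=\{\ka:q_\ka=1\}$ be the set on which the two replicas agree, and let $x_B:=P(B\not\subset\cS)$. Gaussian integration by parts gives
\be\label{eq:ibp}
\E\langle h_B\rangle=v_Bx_B\,,\qquad \partial F/\partial v_B=x_B/2\,.
\ee
By a {\em relabelling} we mean a permutation of the $Q$ states of each species. Relabellings preserve the law of the disorder and act transitively on configurations.

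We write $\gamma$ for the standard Gaussian measure in any dimension and $\mu[f]$ for $\int f\,d\mu$. Besides Gaussian concentration and hypercontractivity, we quote two results.
\begin{itemize}
\item (Harg\'e \cite{har}.) Let $\mu$ be a probability measure with mean $\bar g$ and a log-concave density with respect to $\gamma$. Then $\mu[\varphi]\leq\gamma[\varphi(\cdot+\bar g)]$ for every convex $\varphi$. In particular a linear form $g\mapsto y\cdot g$ has variance at most $|y|^2$ under $\mu$, which is a case of the Brascamp--Lieb inequality \cite{BL}.
\item (Pr\'ekopa \cite{pre}.) If $\mu$ has a log-concave density and $\Phi$ is convex, then $t\mapsto\mu(\Phi\leq t)$ is log-concave.
\end{itemize}

The next lemma is a special case of \cite[Proposition 5.5]{BCHIM}. We include a short two-replica proof, of the kind used in \cite{1D}.

\begin{lemma}\label{le:concave}
$F$ is a concave function of the variances $(v_B)$.
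\end{lemma}

\begin{proof}
By continuity it suffices to consider a segment $t\mapsto v(t)$ of positive variances. Let $\alpha_B:=\frac d{dt}\sqrt{v_B}$ and $\dot h(\s):=\sum_B\alpha_BJ^B_{\s_B}$. Since $\frac{d}{dt}\alpha_B=-\alpha_B^2/\sqrt{v_B}$, \eqref{eq:ibp} gives
$$
F''=\tfrac12\E\big\langle(\dot h(\s)-\dot h(\s'))^2\big\rangle-\sum_B\alpha_B^2x_B\,.
$$
Given $(\s,\s')$, the disorder has a density proportional to $e^{h(\s)+h(\s')}Z^{-2}$ with respect to $\gamma$, which is log-concave. The relabelling that transposes $\s_\ka$ and $\s'_\ka$ for every $\ka$ preserves this law and changes the sign of $\dot h(\s)-\dot h(\s')$. So this linear form is centred, and its conditional second moment is at most $2\sum_B\alpha_B^21_{\{\s_B\neq\s'_B\}}$. Averaging over $(\s,\s')$ gives $F''\leq0$.
\end{proof}

For $m\in(0,1]^M$ let $m_B:=\max_{\ka\in B}m_\ka$ and
$$
\cP(m):=\sum_\ka\frac n{m_\ka}+\frac12\sum_Bv_Bm_B\,,\qquad\cP^*:=\min\cP\,.
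$$
Minimising over the vectors $m$ with a prescribed order gives the free energy of a GREM. So the theorem of \cite{BK1} reads $F=\cP^*+o(N)$ for fixed $M$.

The function $\cP$ is convex. Hence $m$ is a minimiser if and only if there are numbers $\theta_{\ka\la}\in[0,1]$, $\ka\neq\la$, with $\theta_{\ka\la}+\theta_{\la\ka}=1$ and $\theta_{\ka\la}=1$ whenever $m_\ka>m_\la$, such that
\be\label{eq:KKT}
m_\ka^2V_\ka\leq2n\,,\quad\mbox{with equality if }m_\ka<1\,,\qquad\mbox{where}\quad V_\ka:=v_\ka+\sum_{\la\neq\ka}\theta_{\ka\la}v_{\ka\la}\,.
\ee
We fix such a pair $(m,\theta)$. Then $m_\ka^2\geq1/L$, and $\sum_Bf(m_B)v_B=\sum_\ka f(m_\ka)V_\ka$ for any function $f$. Considering separately the cases $m_\ka<1$ and $m_\ka=1$, we find
\be\label{eq:Pstar}
\cP^*=\sum_\ka\Big(\frac n{m_\ka}+\frac{m_\ka V_\ka}2\Big)=nM+\sum_B\Big(m_B-\frac{m_B^2}2\Big)v_B\,.
\ee

We number the species so that the scores $\sum_{\la\neq\ka}\theta_{\ka\la}$ are non-decreasing in $\ka$. Then $m_\ka$ is non-decreasing too. Indeed, if $m_\ka>m_{\ka'}$, then $\theta_{\ka\ka'}=1$, and $\theta_{\ka'\la}>0$ implies $\theta_{\ka\la}=1$, so $\ka$ has the larger score. In a graded model we take
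\be\label{eq:mgraded}
m_\ka=\beta_\ka/\beta=\sqrt{2n/V_\ka}\,,\qquad\theta_{\ka\la}=1_{\{\la<\ka\}}\,,
\ee
and the numbering is the original one.

For $S\subset[M]$ with $|S|=k$, define
$$
d(S):=|S\setminus[k]|=|[k]\setminus S|\,,\qquad\theta(S):=\sum_{\ka\in S,\,\la\notin S}\theta_{\ka\la}\,.
$$
The number $\theta(S)$ is the total score of $S$ minus $\binom k2$, so $\theta([k])\leq\theta(S)$. Each pair formed by an element of $S\setminus[k]$ and an element of $[k]\setminus S$ contributes $1$ to $\theta(S)+\theta([k])$. Therefore
\be\label{eq:theta}
\theta(S)\geq d(S)^2/2\,.
\ee

We need the following uniform version of the Bolthausen--Kistler formula. For $\rho\geq1$ its error is a constant per species. This is smaller than the error of order $\log n$ of a single frozen REM, and it is the reason why no factor $\log N$ appears in the Theorem.

\begin{proposition}\label{pr:F}
For arbitrary variances, $F\leq\cP^*$. Under \eqref{eq:L}, $F\geq\cP^*-CM\Lambda$.
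\end{proposition}

\begin{proof}
Let $f_0:=0$ and $f_k(t):=t^{-1}\E\log\sum_{\s_1,\dots,\s_k}\exp\big(t\sum_{B\subset[k]}h_B(\s)\big)$, a non-increasing function of $t>0$. Jensen's inequality in the variables $J^B$ with $\max B=k$ gives
$$
f_k(t)\leq f_{k-1}(t)+\frac nt+\frac t2\sum_{\max B=k}v_B\,.
$$
Starting from $F=f_M(1)$ and using in turn $t=m_M\geq\dots\geq m_1$, we get $F\leq\cP^*$. The lower bound takes three steps.

\smallskip
{\em Step 1: an exponential moment.} We claim that, with $t_0:=(2L)^{-1/2}$,
\be\label{eq:expmom}
\E Z^{t_0}\leq e^{t_0F+2M}\,.
\ee
We apply the hypercontractive method for superconcentration (see \cite{cha}) to one species at a time. Fix $\ka$. Let $J'$ be the part of the disorder not involving $\ka$, and let $g_i$ be the vector of the $J$'s in which species $\ka$ has the label $i$. Write $\E'$ for expectation given $J'$, and $G_i$ for the Gibbs weight of $\{\s_\ka=i\}$.

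The function $f:=Z^{t/2}$ is symmetric in $g_1,\dots,g_Q$ and satisfies $|\nabla_{g_i}f|\leq\frac t2\sqrt{2Ln}\,G_if$. For $1\leq p\leq2$ we have $\E'(G_if)^p\leq\E'G_if^p=Q^{-1}\E'f^p$, so $\sum_i\|G_if\|_p^2\leq Q^{1-2/p}\,\E'f^2$. The Ornstein--Uhlenbeck semigroup $T_u$ is a contraction from $L^p$ to $L^2$ for $p=1+e^{-2u}$, and for this $p$ one has $1-2/p=-\tanh u$. Thus
$$
\E'f^2-(\E'f)^2=2\int_0^\infty e^{-2u}\sum_i\|T_u\nabla_{g_i}f\|_2^2\,du\leq Lnt^2\,\E'f^2\int_0^\infty e^{-2u-n\tanh u}\,du\leq Lt^2\,\E'f^2\,,
$$
because the last integral equals $\int_0^1e^{-nr}(1+r)^{-2}dr$. For $0<t\leq t_0$ this gives
$$
\log\E'Z^t\leq2\log\E'Z^{t/2}+2Lt^2\,,
$$
and by iteration $\log\E'Z^{t_0}\leq t_0\E'\log Z+2$.

Now let $\cF_\ka$ be generated by the $J^B$ with $B\subset[\ka]$. By independence,
$$
\E[\log Z\,|\,\cF_\ka]-\E[\log Z\,|\,\cF_{\ka-1}]=\E[\log Z-\E'\log Z\,|\,\cF_\ka]\,.
$$
The variables generating $\cF_{\ka-1}$ are part of $J'$. So by Jensen's inequality the exponential moment of order $t_0$ of this increment, given $\cF_{\ka-1}$, is at most $e^2$. Multiplying over $\ka$ proves \eqref{eq:expmom}.

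\smallskip
{\em Step 2: a Gaussian event.} Let $\xi_B$ be independent centred Gaussians of variance $v_B$. Put
\be\label{eq:Gamma}
\Gamma(S):=\frac12\sum_{\ka\in S,\,\la\notin S}m_\ka^2\theta_{\ka\la}v_{\ka\la}\geq\frac{n\,d(S)^2}{4L^2M}\,,
\ee
where we used \eqref{eq:theta}. We claim that for some $A\leq CM\Lambda$ the set
$$
\cE:=\Big\{\xi\,:\,\sum_{B\subset S}m_B\xi_B\leq\Gamma(S)+A\ \mbox{ for all }S\subset[M]\,,\quad\sum_B(1-m_B)\xi_B\geq-A\Big\}
$$
has probability $\pi\geq e^{-A}$.

Split $\xi_{\ka\la}=\xi_{\ka\to\la}+\xi_{\la\to\ka}$ into independent centred Gaussians of variances $\theta_{\ka\la}v_{\ka\la}$ and $\theta_{\la\ka}v_{\ka\la}$, and set
$$
z_\ka:=m_\ka\Big(\xi_\ka+\sum_{\la\neq\ka}\xi_{\ka\to\la}\Big)\,,\qquad z(S):=\sum_{\ka\in S}z_\ka\,,\qquad R(S):=-\sum_{\ka\in S,\,\la\notin S}m_\ka\xi_{\ka\to\la}\,.
$$
Then
$$
\sum_{B\subset S}m_B\xi_B=z(S)+R(S)\,,\qquad\sum_B(1-m_B)\xi_B=\sum_\ka(m_\ka^{-1}-1)z_\ka\,.
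$$
The $z_\ka$ are independent, with variance at most $2n$ by \eqref{eq:KKT}. Let $w:=\min(M,\sqrt n)$ and consider the event that $|z([k])|\leq w$ for all $k$. It occurs if every step has size at most $w$ and points towards the origin. So its probability is at least $(w/(C\sqrt n))^M\geq e^{-C_0M\Lambda}$. On this event $|z_\ka|\leq 2w$, and by \eqref{eq:Gamma}
$$
z(S)\leq w+4w\,d(S)\leq M+4\sqrt n\,d(S)\leq\Gamma(S)/2+CM\,.
$$
Since $m_\ka$ is monotone, summation by parts also gives $|\sum_\ka(m_\ka^{-1}-1)z_\ka|\leq\sqrt L\,w\leq CM$.

Finally, $R(S)$ has variance $2\Gamma(S)$, so $\E e^{R(S)/2}=e^{\Gamma(S)/4}$ and
$$
\Prob\big(R(S)>\Gamma(S)/2+t\ \mbox{ for some }S\big)\leq2^Me^{-t/2}\,.
$$
For a suitable $t\leq CM\Lambda$ this is at most $\frac12e^{-C_0M\Lambda}$, and the claim follows.

\smallskip
{\em Step 3: the second moment.} Let $\chi(\s)$ be the indicator of $\{(h_B(\s)-m_Bv_B)_B\in\cE\}$, and let
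$$
\ell_S(\s):=\exp\sum_{B\subset S}\big(m_Bh_B(\s)-m_B^2v_B/2\big)\,,\qquad\ell:=\ell_{[M]}\,,\qquad W:=Q^{-M}\sum_\s\ell(\s)\chi(\s)\,.
$$
The density $\ell(\s)$ shifts the mean of $h_B(\s)$ to $m_Bv_B$, so $\E W=\pi$. By \eqref{eq:KKT} we have $\frac12\sum_{B\subset S}m_B^2v_B\leq n|S|-\Gamma(S)$. Hence $\chi(\s)=1$ implies $\ell_S(\s)\leq Q^{|S|}e^A$ for all $S$.

At most $Q^{M-|S|}$ configurations $\s'$ agree with $\s$ exactly on $S$. For each of them
$$
\E[\ell(\s)\chi(\s)\ell(\s')]=\E[\ell(\s)\chi(\s)\ell_S(\s)]\leq Q^{|S|}e^A\pi\,.
$$
So $\E W^2\leq2^Me^A\pi$, and the Paley--Zygmund inequality gives $\Prob(W\geq\pi/2)\geq2^{-M-2}e^{-2A}$.

By \eqref{eq:Pstar}, $\chi(\s)=1$ also implies $h(\s)-\log\ell(\s)\geq\cP^*-nM-A$. Thus $Z\geq We^{\cP^*-A}$, and
$$
\Prob(\log Z\geq\cP^*-CM\Lambda)\geq e^{-CM\Lambda}\,.
$$
Comparing this with \eqref{eq:expmom} yields $F\geq\cP^*-CM\Lambda$.
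\end{proof}

\section{Proof}

We start with part i). We transfer variance from the couplings to the single species along the segment
$$
v_{\ka\la}(t):=(1-t)v_{\ka\la}\,,\qquad v_\ka(t):=v_\ka+t\sum_{\la\neq\ka}\theta_{\ka\la}v_{\ka\la}\,,\qquad0\leq t\leq\tfrac12\,.
$$
The numbers $V_\ka$ do not change. So $m$ remains a minimiser and $\cP^*$ is constant, while \eqref{eq:L} holds with $2L$ in place of $L$. By \eqref{eq:ibp}, $F'(0)=-\frac12\sum_\ka r_\ka$, where
$$
r_\ka:=\sum_{\la\neq\ka}\theta_{\ka\la}v_{\ka\la}(x_{\ka\la}-x_\ka)=\sum_{\la\neq\ka}\theta_{\ka\la}v_{\ka\la}P(\ka\in\cS,\,\la\notin\cS)\geq0\,.
$$
Lemma \ref{le:concave} and Proposition \ref{pr:F} give $\sum_\ka r_\ka\leq4\big(F(0)-F(\frac12)\big)\leq CM\Lambda$. On the other hand $\sum_\ka r_\ka\geq\frac n{LM}E\,\theta(\cS)$. Writing $d:=d(\cS)$ and using \eqref{eq:theta}, we obtain
\be\label{eq:apriori}
\sum_\ka r_\ka\leq CM\Lambda\,,\qquad E\,d^2\leq C\rho\Lambda\,.
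\ee

Let $x'_\ka:=P(|\cS|<\ka)$. On an enlarged space there is a uniform $\upsilon$ such that, for all $\ka$, $|\cS|\geq\ka$ if and only if $\upsilon>x'_\ka$. The vectors $q$ and $(1_{\{\upsilon>x'_\ka\}})_\ka$ differ in $2d$ places, so
\be\label{eq:xprime}
\sum_\ka|x_\ka-x'_\ka|\leq2E\,d\,.
\ee
Therefore $\delta_N\leq\Delta_N\leq4E\,d$. As $d$ is an integer, $E\,d\leq\min\{E\,d^2,(E\,d^2)^{1/2}\}$. Part i) now follows from \eqref{eq:apriori}, because $\Lambda\leq C$ for $\rho\geq1$ and $\rho\Lambda\leq C\sqrt\rho$ for $\rho\leq1$.

\medskip
We turn to part ii), so the model is graded from here on. We use \eqref{eq:mgraded} and enlarge $L$ so that
$$
v_\ka\geq n/L\,,\qquad m_{\ka+1}-m_\ka\geq1/(LM)\,.
$$
We shall prove that many neighbouring species show both patterns $(q_\ka,q_{\ka+1})=(0,1)$ and $(1,0)$, whereas a synchronised vector can show at most one of them.

Fix the configuration $o:=(1,\dots,1)$. For a non-empty family $\cA$ of subsets of $[M]$, let $Z_\cA$ be the sum of $e^{h(\s)}$ over the $\s$ with $\{\ka:\s_\ka=1\}\in\cA$. We add a variable $s\in\mathbb R$ and consider the measure
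$$
\nu(ds,dJ):=Q^M\exp\big(s+h(o)-e^sZ\big)\,ds\,\gamma(dJ)\,.
$$
Its density is log-concave. The $J$-marginal has the log-concave density $Q^Me^{h(o)}/Z$ with respect to $\gamma$. By relabelling symmetry, this marginal is the law of the disorder given that a Gibbs sample equals $o$. Moreover $e^sZ$ is a standard exponential variable independent of $J$. In particular
\be\label{eq:nu}
\nu[Z_\cA/Z]=P(\cS\in\cA)\,,\qquad\nu[h_B(o)]=v_Bx_B\,.
\ee
We define the {\em depth} of $\cA$ as
$$
D(\cA):=\nu\big[\log(Z/Z_\cA)\big]\,.
$$
It decreases when $\cA$ is enlarged.

The argument has three parts. A likely family has small depth (Lemma \ref{le:depth}). Removing species $\ka$ from sets close to $[\ka]$ increases the depth only a little (Lemma \ref{le:remove}). If the family of sets showing a given pattern has small depth, then this pattern is likely (Lemma \ref{le:shift}).

\begin{lemma}\label{le:depth}
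$D(\cA)\leq16/P(\cS\in\cA)$.
\end{lemma}

\begin{proof}
Let $p:=P(\cS\in\cA)$ and $\Phi:=s+\log Z_\cA$, a convex function of $(s,J)$. It is the sum of the independent variables $\log(e^sZ)$ and $\log(Z_\cA/Z)\leq0$. So $\Psi(t):=\nu(\Phi\leq t)$ is smooth, and it is log-concave by Pr\'ekopa's theorem. We have
$$
\int_{-\infty}^0e^t\Psi'(t)\,dt\geq\nu\big[e^\Phi1_{\{e^sZ\leq1\}}\big]=(1-2/e)\,p\geq p/4\,.
$$
The range $t\leq\log(p/8)$ contributes at most $p/8$. Hence $\Psi'(t_1)\geq p/8$ for some $t_1\in[\log(p/8),0]$. Since $\Psi\leq1$, log-concavity gives $\Psi(t)\leq e^{-p(t_1-t)/8}$ for $t\leq t_1$. Thus $\nu[-\Phi]\leq\log(8/p)+8/p\leq16/p$. Finally $D(\cA)=\nu[-\Phi]+\nu[\log(e^sZ)]$, and the last term is negative.
\end{proof}

\begin{lemma}\label{le:remove}
Suppose that every $S\in\cA$ contains $\ka$ and satisfies $|S\,\triangle\,[\ka]|\leq j$. Let $\cA^-:=\{S\setminus\{\ka\}:S\in\cA\}$. Then
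$$
D(\cA^-)\leq D(\cA)+V_\ka(x_\ka-m_\ka)+r_\ka+C\big(\sqrt n+jn/M\big)\,.
$$
\end{lemma}

\begin{proof}
Decompose the disorder as $(J',g_1,\dots,g_Q)$, as in Step 1 of the proof of Proposition \ref{pr:F}. Write a configuration as $(i,\tau)$, where $i=\s_\ka$ and $\tau$ lists the other species. Then $h(i,\tau)=h'(\tau)+y_\tau\cdot g_i$, where $h'$ depends only on $J'$ and the deterministic vectors $y_\tau$ satisfy
$$
y_\tau\cdot y_{\tau'}=v_\ka+\sum_{\la\neq\ka}v_{\ka\la}1_{\{\tau_\la=\tau'_\la\}}\,.
$$
Write $y_o$ for the vector corresponding to $\tau=(1,\dots,1)$. Let $y$ be obtained from $y_o$ by erasing the couplings with the species $\la>\ka$. Thus $|y|^2=V_\ka$ and $y\cdot y_{\tau'}=v_\ka+\sum_{\la<\ka}v_{\ka\la}1_{\{\tau'_\la=1\}}$.

Let $\cT$ be the set of $\tau$ such that $(1,\tau)$ contributes to $Z_\cA$. For $\tau\in\cT$ we have $\tau_\la=1$ exactly when $\la<\ka$, with at most $j$ exceptions. So, with $\omega:=jLn/M$, for all $\tau\in\cT$ and all $\tau'$,
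\be\label{eq:omega}
(y_\tau-y)\cdot y_o\leq\omega\,,\qquad(y_\tau-y)\cdot y_{\tau'}\geq-\omega\,,\qquad|(y_\tau-y)\cdot y|\leq\omega\,.
\ee
Define
$$
\zeta(g):=\sum_\tau e^{h'(\tau)+y_\tau\cdot g}\,,\qquad\varphi(g):=\log\sum_{\tau\in\cT}e^{h'(\tau)+y_\tau\cdot g}\,.
$$
The function $\varphi$ is convex and $\sqrt{2Ln}$-Lipschitz, and
$$
Z=\sum_i\zeta(g_i)\,,\qquad\log Z_\cA=\varphi(g_1)\,,\qquad\log Z_{\cA^-}\geq\Theta:=\max_{i\geq2}\varphi(g_i)\,.
$$
Let $\nu'$ be $\nu$ conditioned on $(s,J')$. Under $\nu'$ the $g_i$ are independent. Their densities with respect to $\gamma$ are proportional to $e^{y_o\cdot g-e^s\zeta(g)}$ for $i=1$ and to $e^{-e^s\zeta(g)}$ for $i\geq2$. In the rest of this proof $\gamma[\cdot]$ integrates only the $g_i$. We compare both $\varphi(g_1)$ and $\Theta$ with $\bar\varphi:=\gamma[\varphi]$, which is a function of $J'$.

\smallskip
{\em The state $i=1$.} Integration by parts shows that the mean of $g_1$ under $\nu'$ is
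$$
\bar g=y_o-\sum_{\tau'}p_{\tau'}y_{\tau'}\,,\qquad p_{\tau'}:=\nu'\big[e^{s+h(1,\tau')}\big]\geq0\,.
$$
By Harg\'e's inequality and \eqref{eq:omega},
$$
\nu'[\varphi(g_1)]\leq\gamma[\varphi(\cdot+\bar g)]\leq\bar\varphi+\max_{\tau\in\cT}y_\tau\cdot\bar g\leq\bar\varphi+y\cdot\bar g+\omega\Big(1+\sum_{\tau'}p_{\tau'}\Big)\,.
$$
We have $\nu[\sum_{\tau'}p_{\tau'}]\leq\nu[e^sZ]=1$. By \eqref{eq:nu}, $\nu[y\cdot g_1]=v_\ka x_\ka+\sum_{\la<\ka}v_{\ka\la}x_{\ka\la}=V_\ka x_\ka+r_\ka$. Hence
\be\label{eq:old}
\nu[\log Z_\cA]\leq\nu[\bar\varphi]+V_\ka x_\ka+r_\ka+2\omega\,.
\ee

\smallskip
{\em The states $i\geq2$.} We first work under $\gamma$. Let $X:=\max_{i\geq2}y\cdot g_i$, attained at $i^*$. The standard estimates for the maximum of $Q-1$ independent Gaussians, together with $2n\leq V_\ka\leq2Ln$, give
$$
\gamma[X]\geq\sqrt{V_\ka}\,(\sqrt{2n}-C)\geq m_\ka V_\ka-C\sqrt n\,,\qquad\gamma[|X|]\leq Cn\,.
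$$
The component of $g_{i^*}$ orthogonal to $y$ is a standard Gaussian independent of $X$. So $g_{i^*}$ has the law of $g+ty$, where $g$ has law $\gamma$ and is independent of $X$, and $t:=(X-y\cdot g)/V_\ka$. By \eqref{eq:omega}, $\varphi(g+ty)\geq\varphi(g)+tV_\ka-|t|\omega$. Therefore
$$
\gamma[\Theta]\geq\bar\varphi+m_\ka V_\ka-C(\sqrt n+\omega)\,.
$$

Next we pass from $\gamma$ to $\nu'$. The joint density of $(g_i)_{i\geq2}$ under $\nu'$ with respect to $\gamma$ is at most $1/U$, where
$$
U:=\gamma\big[e^{-e^s\zeta}\big]^Q=\gamma\big[e^{-e^sZ}\big]\,.
$$
Since $\Theta$ is $\sqrt{2Ln}$-Lipschitz, Jensen's inequality and Gaussian concentration give
$$
e^{-\nu'[\Theta]/\sqrt n}\leq U^{-1}\gamma\big[e^{-\Theta/\sqrt n}\big]\leq U^{-1}e^{-\gamma[\Theta]/\sqrt n+L}\,,
$$
that is, $\nu'[\Theta]\geq\gamma[\Theta]-\sqrt n\,(L-\log U)$.

The function $U=U(s,J')$ is invariant under relabellings. So it has the same law under $\nu$ as under the average of $\nu$ over the choice of $o$, which is $e^sZe^{-e^sZ}ds\,\gamma(dJ)$. Under this last measure, $U(\cdot,J')$ is the conditional survival function of $s$ given $J'$. Hence $U$ is uniform in $[0,1]$ and $\nu[-\log U]=1$. We conclude that
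$$
\nu[\log Z_{\cA^-}]\geq\nu[\bar\varphi]+m_\ka V_\ka-C(\sqrt n+\omega)\,.
$$
Together with \eqref{eq:old}, this proves the lemma.
\end{proof}

\begin{lemma}\label{le:shift}
Let $\ka\neq\la$, $\cI:=\{S:\ka\notin S,\ \la\in S\}$ and $T\geq\sqrt n$. If $D(\cI)\leq T$ and $|x_\ka-x_\la|\leq T/n$, then
$$
P(q_\ka=0,\,q_\la=1)\geq n^{-1/2}e^{-CT^2/n}\,.
$$
\end{lemma}

\begin{proof}
Let $u$ be the vector such that $u\cdot J=h_\la(o)/v_\la-h_\ka(o)/v_\ka$. Then $|u|^2\leq2L/n$. The shift $J\to J+tu$, $t\geq0$, adds $t(1_{\{\s_\la=1\}}-1_{\{\s_\ka=1\}})$ to $h(\s)$. It leaves $h(o)$ unchanged, multiplies $Z_\cI$ by $e^t$, and increases no other term of $Z$.

Let $f:=Q^Me^{h(o)}Z_\cI/Z^2$ and $t_*:=\log(Z/Z_\cI)$, both functions of $J$. For $t\in[t_*,t_*+1]$ we have $Z_\cI(J+tu)\geq Z(J)$ and $Z(J+tu)\leq4Z(J)$. So
$$
f(J+tu)\geq\frac{Q^Me^{h(o)}}{16\,Z(J)}\,.
$$
By \eqref{eq:nu} and a change of variables, the probability $p$ in the statement satisfies, for every fixed $t$,
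$$
p=\gamma[f]=\int f(J+tu)\,e^{-tu\cdot J-t^2|u|^2/2}\,\gamma(dJ)\,.
$$
We integrate over $t\in[0,4T]$. Since $2T+1\leq4T$, we get
$$
4Tp\geq\frac1{16}\,\nu\Big[1_{\{t_*\leq2T\}}\exp\big(-4T(u\cdot J)_+-16LT^2/n\big)\Big]\,.
$$
By Markov's inequality, $\nu(t_*\leq2T)\geq1/2$. Under $\nu$ the form $u\cdot J$ has mean $x_\la-x_\ka$ and variance at most $|u|^2$. So $u\cdot J\leq T/n+2|u|\leq CT/n$ with probability at least $3/4$. Both events occur with probability at least $1/4$, and thus $p\geq(256\,T)^{-1}e^{-CT^2/n}$. As $T\geq\sqrt n$, the claim follows after enlarging $C$.
\end{proof}

It remains to find many species to which the three lemmas apply.

\begin{proposition}\label{pr:pairs}
In a graded model there are at least $M/4$ indices $\ka<M$ such that
$$
\min\big\{P(q_\ka=0,\,q_{\ka+1}=1)\,,\,P(q_\ka=1,\,q_{\ka+1}=0)\big\}\geq C^{-1}n^{-1/2}e^{-C/\rho}\,.
$$
\end{proposition}

\begin{proof}
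Put $\eta:=1/M+1/\sqrt n$ and note that
$$
M\eta\geq1\,,\qquad1\leq n\eta^2\leq C(1+1/\rho)\,,\qquad\sqrt{\rho\Lambda}\leq CM\eta\,,\qquad\Lambda\leq Cn\eta\,.
$$
So it suffices to prove the lower bound $n^{-1/2}e^{-Cn\eta^2}$.

We first compare $x_\ka$ with $m_\ka$. Let $\tilde F$ be the free energy obtained by multiplying each $\sqrt{v_\ka}$ by $x_\ka/m_\ka$. The free energy is convex in the $\sqrt{v_\ka}$. So \eqref{eq:ibp} and the upper bound of Proposition \ref{pr:F}, with the same $m$ as a test point, give
$$
F+\sum_\ka v_\ka x_\ka\Big(\frac{x_\ka}{m_\ka}-1\Big)\leq\tilde F\leq\cP^*+\frac12\sum_\ka v_\ka m_\ka\Big(\frac{x_\ka^2}{m_\ka^2}-1\Big)\,.
$$
This reads $\sum_\ka v_\ka(x_\ka-m_\ka)^2/(2m_\ka)\leq\cP^*-F\leq CM\Lambda$. By Cauchy--Schwarz, $\sum_\ka|x_\ka-m_\ka|\leq C\sqrt{\rho\Lambda}$. With \eqref{eq:apriori} and \eqref{eq:xprime} we obtain
\be\label{eq:errors}
E\,d+\sum_\ka e_\ka\leq CM\eta\,,\qquad\mbox{where}\quad e_\ka:=|x_\ka-m_\ka|+|x'_\ka-m_\ka|+r_\ka/n\,.
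\ee

Let $j\geq1$ be an integer, to be chosen below. For $\ka\leq M-j-1$ define
$$
\cA_\ka:=\big\{S\,:\,\ka,\ka+1\in S,\ |S\,\triangle\,[\ka]|\leq3j\big\}\,,\qquad b_\ka:=P\big(\ka<|\cS|\leq\ka+j,\ \cS\notin\cA_\ka\big)\,.
$$
A given set $S$ is counted in $b_\ka$ for at most $2d(S)$ values of $\ka$. This is clear if $d(S)>j$. If $d(S)\leq j$, the condition on $|S\,\triangle\,[\ka]|$ holds automatically, so $\ka$ or $\ka+1$ must lie in $[|S|]\setminus S$. Hence $\sum_\ka b_\ka\leq2E\,d$. By \eqref{eq:errors} the non-negative numbers
$$
\varepsilon_\ka:=e_\ka+e_{\ka+1}+e_{\ka+j+1}+b_\ka+(m_{\ka+1}-m_\ka)
$$
have sum at most $C_1M\eta$, with $C_1$ independent of $j$. Moreover
$$
P(\cS\in\cA_\ka)\geq x'_{\ka+j+1}-x'_{\ka+1}-b_\ka\geq\frac j{LM}-\varepsilon_\ka\,.
$$
Choose $j:=\lceil(4C_1+1)LM\eta\rceil$. There is $\eta_0=\eta_0(L)>0$ such that $\eta\leq\eta_0$ implies $j+1\leq M/2$.

Suppose that $\eta\leq\eta_0$. By Markov's inequality, at least $M/4$ indices $\ka\leq M-j-1$ have $\varepsilon_\ka\leq4C_1\eta$. For such an index $P(\cS\in\cA_\ka)\geq\eta$, and Lemma \ref{le:depth} gives $D(\cA_\ka)\leq16/\eta\leq16n\eta$. We apply Lemma \ref{le:remove} to $\cA_\ka$ twice, with $3j+1$ in place of $j$, once removing $\ka$ and once removing $\ka+1$. All the error terms are at most $Cn\eta$. So both families
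$$
\{S:\ka\notin S,\ \ka+1\in S\}\qquad\mbox{and}\qquad\{S:\ka\in S,\ \ka+1\notin S\}
$$
have depth at most $Cn\eta$. Also $|x_\ka-x_{\ka+1}|\leq\varepsilon_\ka\leq C\eta$. Lemma \ref{le:shift} with $T=Cn\eta$ gives the required bound.

Suppose now that $\eta>\eta_0$. It is then enough to show that $P(q_\ka=0,q_\la=1)\geq e^{-Cn}$ for all $\ka\neq\la$. Let $Z_{ii'}$ be the part of $Z$ with $(\s_\ka,\s_\la)=(i,i')$, and let $F_0$ be the free energy of the model with the species $\ka$ and $\la$ deleted. Jensen's inequality gives both $\E\log Z_{ii'}\geq F_0$ and $F\leq F_0+2n+2Ln$. Using it once more,
$$
P(q_\ka=0,\,q_\la=1)\geq\E\big[Z_{11}Z_{21}/Z^2\big]\geq e^{2F_0-2F}\geq e^{-Cn}\,,
$$
which completes the proof.
\end{proof}

We can now conclude. Among the indices given by Proposition \ref{pr:pairs}, keep those of the more frequent parity. This gives at least $M/8$ disjoint pairs $(\ka,\ka+1)$. Let $q^*$ be any synchronised vector. On each pair, choose one of the patterns $(0,1)$ and $(1,0)$ that $q^*$ never takes. Let $Y$ be the number of pairs on which $q$ shows the chosen pattern. In every coupling, $q$ and $q^*$ differ in at least $Y$ places. Therefore
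$$
\Delta_N\geq E\,Y\geq\frac M{8C\sqrt n}\,e^{-C/\rho}\geq C^{-1}\sqrt\rho\,e^{-C/\rho}\,.
$$
The set $[|\cS|]$ splits at most one of the pairs, and it differs from $\cS$ in $2d$ places. So $Y\leq2d+1$, and $E\,Y^2\leq C(1+\rho)$ by \eqref{eq:apriori}. By Cauchy--Schwarz,
$$
\delta_N\geq P(Y>0)\geq\frac{(E\,Y)^2}{E\,Y^2}\geq C^{-1}\frac\rho{1+\rho}\,e^{-C/\rho}\,.
$$
Since $\rho/(1+\rho)\geq e^{-1/\rho}$, part ii) is proved. \qed

\end{document}
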